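\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Order-optimal linear-convex localization of rapidly mixing mobile robots with one beacon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear-convex localization, a mobile robot in $\mbb{R}^m$ corrects its location estimate when it lies in the convex hull of $m+1$ neighbors. Safavi and Khan proved that such an algorithm converges, in the absence of noise, if beacon information crosses the network often enough. In this paper, we let each robot carry one extra scalar that decides which updates it accepts. Without noise, the resulting algorithm has the smallest worst-case error of all linear-convex algorithms, for every motion and at every time. It therefore converges whenever any of them does.

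Our main result is its convergence rate. For one beacon and $N\geq 8m$ independent, rapidly mixing robots with bounded transition densities, we determine the best exponential rate of linear-convex localization, up to constant factors, for all communication radii below a constant. At constant mean degree this rate is of order $(\log N)^{-(m+1)}$. If the backward transition densities are also bounded, memoryless weights, such as those of the original algorithm, only achieve $O(1/N)$ in that regime. Finally, under small bounded noise and in the same regime, a variant of our algorithm has an expected steady-state error of $O((\log N)^{m+1})$ times the noise level.
\end{abstract}

\section{Introduction}\label{sec1}
A team of robots working without satellite positioning has to infer its locations from odometry, from distances between nearby robots, and from a few beacons whose locations are known. When the team is large and there is a single beacon, most robots rarely meet it, and have to be localized through other robots. Whether a distributed algorithm is useful in this setting depends on how its convergence time grows with the size of the team.

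Barycentric coordinates turn this nonlinear problem into a linear one. Khan, Kar and Moura~\cite{diloc} used them to localize static sensors that lie in the convex hull of $m+1$ beacons in $\mbb{R}^m$. Later work removed the convex hull requirement~\cite{diao} and allowed switching topologies~\cite{lin}. Safavi and Khan~\cite{sk} introduced an opportunistic version for mobile robots, which can work with one beacon. A variant based on virtual convex hulls appears in~\cite{virtual}, and~\cite{survey} surveys the area.

The main theorem of~\cite{sk}, Theorem~2 there, is the closest result to ours. Following~\cite{ltv}, it cuts the sequence of system matrices into \emph{slices}, during each of which beacon information reaches all robots. It guarantees convergence if infinitely many slices have lengths that are bounded or grow at most at a certain logarithmic rate. It does not derive this hypothesis from a motion model, and it gives no rate in terms of the number of robots. Related conditions for products of stochastic matrices and for consensus, with growing intervals or decaying weights, are given in~\cite{lorenz,xia,ccp}. For prescribed weights, some restriction of this kind is unavoidable~\cite{moreau,bhot}. Scaling laws are known for gossip averaging among mobile agents~\cite{sd}. There, however, the designer chooses the weights, whereas barycentric weights are imposed by the geometry. We are not aware of earlier work that determines the best rate of barycentric localization in a mobile network.

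In this paper, we keep the form of the update in~\cite{sk} and change the rule for applying it: each robot maintains a bound on its error, and accepts an update only if the bound decreases. We prove the following results, of which the first three assume exact measurements.

(i) For every motion, this rule minimizes the worst-case error over all linear-convex algorithms (Theorem~\ref{thm1}). In particular, it converges whenever the algorithm of~\cite{sk} converges from all initial estimates. If the barycentric coordinates are bounded away from zero, infinitely many slices of arbitrary lengths suffice (Theorem~\ref{thm2}).

(ii) Suppose that $N\geq 8m$ robots move independently and mix in a bounded number of steps, and that the communication radius $r$ is at most a constant. Then the error decays almost surely at an exponential rate of order at least $\Lambda$ (Theorem~\ref{thm3}). With $\nu=Nr^m$ and $L=\log N$, this rate is
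\begin{equation}\label{regimes}
\Lambda\asymp
\begin{cases}
(\nu/L)^{m+1}, & \nu\leq 1,\\
\nu/L^{m+1}, & 1\leq\nu\leq 2L^m,\\
\log^2(\nu/L^m)/L, & \nu\geq 2L^m.
\end{cases}
\end{equation}

(iii) If there is one beacon and the transition densities are bounded, no linear-convex algorithm has a rate of larger order, even with knowledge of the future motion (Theorem~\ref{thm5}). If the backward transition densities are bounded, memoryless weights need order $N$ steps or more to halve the worst-case error when $\nu$ is constant (Theorem~\ref{thm6}). Our rule needs $O((\log N)^{m+1})$ steps.

(iv) Under the motion assumptions in (ii) and small bounded noise, a variant of the rule has an explicitly bounded expected error (Theorem~\ref{thm4}). In~\cite{sk}, the error under noise is studied by simulation.

Several ingredients come from earlier work. Selecting neighbors according to a local measure of uncertainty was proposed for static networks by Liu and Zhang~\cite{lz}; see also~\cite{wang} for state-dependent scheduling of measurements. Our recursion for the bounds is a value iteration, and the short proofs of Theorems~\ref{thm1} and~\ref{thm2} are standard monotonicity arguments of dynamic programming~\cite{bt}. The growth phases in Section~\ref{sec4} are modeled on rumor spreading~\cite{pittel}, and Section~\ref{sec6} adapts the first-moment method for branching random walks~\cite{kingman,biggins}. The main contribution is the pair of matching bounds behind Eq.~\eqref{regimes}.

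Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} presents the algorithm. We analyze its convergence in Section~\ref{sec4} and add noise in Section~\ref{sec5}. Section~\ref{sec6} proves the converse bounds. Section~\ref{sec7} discusses cost and limitations, and Section~\ref{sec8} concludes.

\section{Preliminaries and problem formulation}\label{sec2}
\subsection{System model}
We follow the notation of~\cite{sk}. The nodes consist of a set $\Omega$ of $N$ robots and a set $\kappa$ of $M\geq1$ beacons, one of which is labeled $0$. At time $k\geq0$, node $i$ is at the point $\mb{x}_k^{i*}\in\mbb{R}^m$, $m\geq1$, written as a row vector. Its displacement is $\widetilde{\mb{x}}_{k+1}^i=\mb{x}_{k+1}^{i*}-\mb{x}_k^{i*}$. It holds an estimate $\mb{x}_k^i$, with error $\mb{e}_k^i=\mb{x}_k^{i*}-\mb{x}_k^i$. Two nodes are neighbors when their distance is at most $r$. We write $\|\cdot\|$ for the Euclidean norm and $B(\mb{x},s)$ for the closed ball of radius $s$ about $\mb{x}$. Logarithms are natural.

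\subsection{Barycentric representation}
A \emph{triangulation set} of robot $i$ at time $k$ is a set $\Theta$ of $m+1$ neighbors whose convex hull contains $\mb{x}_k^{i*}$ in its interior. Let $\mc{T}_i(k)$ be the family of these sets, which may be empty. For $\Theta\in\mc{T}_i(k)$, there are unique numbers $a_k^{ij}(\Theta)>0$ that sum to one and satisfy
\begin{equation}\label{bary}
\mb{x}_k^{i*}=\sum_{j\in\Theta}a_k^{ij}(\Theta)\,\mb{x}_k^{j*}.
\end{equation}
Both the inclusion test and these barycentric coordinates can be computed from the distances within $\Theta\cup\{i\}$~\cite{diloc,sk}.\footnote{Our results also hold if one admits only those sets in which all $m+2$ nodes are mutual neighbors, because the sets that we construct are of this kind.} We call $\Theta$ \emph{regular} if, for some vertex, the Gram matrix of the $m$ edge vectors at that vertex has all eigenvalues at least $r^2/8$.

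\begin{definition}\label{def1}
An algorithm is \emph{linear-convex} if every robot updates as
\begin{equation}\label{class}
\mb{x}_{k+1}^i=\alpha_k^i\mb{x}_k^i+\!\!\sum_{\Theta\in\mc{T}_i(k)}\!\!\alpha_k^{i\Theta}\sum_{j\in\Theta}a_k^{ij}(\Theta)\mb{x}_k^j+\widetilde{\mb{x}}_{k+1}^i,
\end{equation}
where $\alpha_k^i$ and the $\alpha_k^{i\Theta}$ are non-negative and sum to one. These coefficients may depend on anything, including the future motion. The algorithm is \emph{memoryless} if they depend only on $k$ and on the true locations of the labeled nodes at time $k$.
\end{definition}

The algorithm of~\cite{sk} is linear-convex. It is memoryless when its self-weights are prescribed and its triangulation sets are chosen from the current configuration. By Eq.~\eqref{bary}, the stacked errors of the robots under any linear-convex algorithm satisfy
\begin{equation}\label{err}
\mb{e}_{k+1}=\mb{P}_k\mb{e}_k,
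\end{equation}
where $\mb{P}_k$ is the non-negative $N\times N$ matrix of the weights placed on robots. Its row sums are at most one.

\subsection{Assumptions}\label{assump}
We use two assumptions on the measurements. The second is relaxed in Section~\ref{sec5}.

{\bf A0:} Beacons know their locations, so that $\mb{e}_k^j=\mb{0}$ for $j\in\kappa$.

{\bf A1:} Each robot knows its displacements, and the distances among itself and its neighbors, exactly.

The results on rates concern random motion. Let $\mc{F}_k$ be generated by all locations up to time $k$, with $\mc{F}_{-1}$ trivial. Fix constants $r_0,c_0,c_1>0$ and an integer $\tau\geq1$. Each result states which of the following it needs.

{\bf R0:} The trajectories of the robots are independent, those of the beacons are deterministic, $N\geq8m$, and $0<r\leq r_0$.

{\bf R1 (mixing):} For all $i\in\Omega$ and $k\geq0$, the law of $\mb{x}_{k+\tau}^{i*}$ given $\mc{F}_k$ dominates $c_0$ times Lebesgue measure on $B(\mb{x}_{k+\tau}^{0*},2r_0)$.

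{\bf R2 (bounded densities):} For all $i\in\Omega$ and $k\geq0$, the law of $\mb{x}_k^{i*}$ given $\mc{F}_{k-1}$ has a density bounded by $c_1$.

{\bf R3 (bounded backward densities):} The same bound holds for the law of $\mb{x}_k^{i*}$ given all locations after time $k$.

For example, let the robots move in a convex body, with a static beacon in its interior. Let each step be uniform over the points of the body within a fixed distance $d_{\max}$, and start from the stationary law. This chain is reversible and satisfies {\bf R1--R3}. The walk simulated in~\cite{sk} has a uniform direction and a uniform step length. If steps that leave the region are redrawn, it satisfies {\bf R1}. It does not satisfy {\bf R2}, since its step density is unbounded at the origin.

Throughout, $c$ and $C$ denote positive constants that depend only on $m,r_0,c_0,c_1,\tau$ and may change from line to line. They never depend on $N$, $r$ or $k$. We set
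\begin{gather}
\nu=Nr^m,\quad q=\nu\min(1,\nu)^m,\quad L=\log N,\quad h=\frac{q}{L^m},\nonumber\\
\Lambda=\frac{\log(1+h)\log(2+h)}{L},\qquad T=L+\frac{L^{m+1}}{q}.\label{params}
\end{gather}
In the example, $\nu$ is of the order of the mean degree. Eq.~\eqref{regimes} follows from Eq.~\eqref{params}. Under {\bf R0}, we have $h\leq q\leq CN$. Together with $\log(1+h)\geq h/(1+h)$, this gives
\begin{equation}\label{basic}
c\leq\frac{L}{\log(1+h)}\leq T,\quad \Lambda\geq\frac{\log2}{T},\quad \min(1,q)\geq\frac LT .
\end{equation}

\section{Localization algorithm}\label{sec3}
Each node $j$ stores a scalar $w_k^j$ and transmits it with its estimate. Beacons keep $w_k^j=0$, and robots start from $w_0^j=1$ and an arbitrary estimate. At time $k$, robot $i$ gives each $\Theta\in\mc{T}_i(k)$ the score $\sum_{j\in\Theta}a_k^{ij}(\Theta)w_k^j$, and proceeds as follows.

{\bf Case (i):} If no score is smaller than $w_k^i$, the robot sets $w_{k+1}^i=w_k^i$ and $\mb{x}_{k+1}^i=\mb{x}_k^i+\widetilde{\mb{x}}_{k+1}^i$.

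{\bf Case (ii):} Otherwise, it takes a set $\Theta$ with the smallest score, lets $w_{k+1}^i$ be this score, and sets
\begin{equation}\label{upd}
\mb{x}_{k+1}^i=\sum_{j\in\Theta}a_k^{ij}(\Theta)\mb{x}_k^j+\widetilde{\mb{x}}_{k+1}^i .
\end{equation}

We call this the \emph{selective algorithm}. It is linear-convex, and its weights do not depend on the estimates. Its self-weight is zero or one, whereas~\cite{sk} uses a self-weight in $[\beta,1)$, $\beta>0$, in each update. The vector $\mb{w}_k=(w_k^i)_{i\in\Omega}$ obeys
\begin{equation}\label{rec}
w_{k+1}^i=\min\Big\{w_k^i,\ \min_{\Theta\in\mc{T}_i(k)}\sum_{j\in\Theta}a_k^{ij}(\Theta)w_k^j\Big\}.
\end{equation}
Thus each $w_k^i$ is non-increasing in $k$. The map $\mb{w}_k\mapsto\mb{w}_{k+1}$ preserves the componentwise order and is positively homogeneous.

\section{Convergence analysis}\label{sec4}
We treat arbitrary motion first and random motion second. Assumptions {\bf A0--A1} hold throughout this section.

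\subsection{Arbitrary motion}
\begin{thm}\label{thm1}
Fix any motion of the nodes.

(a) The selective algorithm satisfies $\|\mb{e}_k^i\|\leq w_k^i\max_j\|\mb{e}_0^j\|$ for all $i$ and $k$.

(b) If all robots have the same initial error $\mb{v}$, every linear-convex algorithm satisfies $\|\mb{e}_k^i\|\geq w_k^i\|\mb{v}\|$ for all $i$ and $k$.

Hence, if some linear-convex algorithm converges to the true locations from all initial estimates, then $\mb{w}_k\to\mb{0}$ and the selective algorithm does too.
\end{thm}
\begin{proof}
The error is unchanged in Case (i), and it becomes $\sum_j a_k^{ij}(\Theta)\mb{e}_k^j$ in Case (ii). Part (a) follows by induction from the triangle inequality.

In (b), we have $\mb{e}_k^i=y_k^i\mb{v}$, where $y_0^i=w_0^i$ and $y_k^j=0$ for beacons. The number $y_{k+1}^i$ is a convex combination of $y_k^i$ and the sums $\sum_j a_k^{ij}(\Theta)y_k^j$, so it is at least the smallest of them. If $y_k^j\geq w_k^j$ for all $j$, then Eq.~\eqref{rec} gives $y_{k+1}^i\geq w_{k+1}^i$.
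\end{proof}

The next condition places no restriction on the time between useful updates.

\begin{thm}\label{thm2}
Suppose there is $\eta>0$ such that, for every non-empty $S\subseteq\Omega$, there are infinitely many $k$ with
\begin{equation}\label{cut}
\sum_{j\in\Theta\setminus S}a_k^{ij}(\Theta)\geq\eta\quad\text{for some } i\in S,\ \Theta\in\mc{T}_i(k).
\end{equation}
Then the selective algorithm converges to the true locations from all initial estimates. If $M\leq m$ and the barycentric coordinates are bounded away from zero, this condition is necessary for any linear-convex algorithm to do so.
\end{thm}
\begin{proof}
Let $w_\infty^j=\lim_k w_k^j$, and suppose that $w^*=\max_j w_\infty^j>0$. Let $S\subseteq\Omega$ be the set where the maximum is attained. Put $g=w^*-\max_{j\notin S}w_\infty^j>0$, where the maximum includes the beacons. For large $k$, we have $w_k^j\leq w_\infty^j+\eta g/2$ for all $j$. At such a time, Eq.~\eqref{cut} gives $w_{k+1}^i\leq w^*-\eta g/2$ for some $i\in S$, which is impossible. So $\mb{w}_k\to\mb{0}$.

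Conversely, if $M\leq m$, every triangulation set contains a robot, so $w_k^i>0$ for all $i\in\Omega$ and all $k$. Take $\eta$ to be a positive lower bound on the coordinates, and suppose that the condition fails for $S$. From some time on, all triangulation sets of the robots in $S$ are contained in $S$. Then $\min_{i\in S}w_k^i$ is eventually a positive constant, and Theorem~\ref{thm1}(b) applies.
\end{proof}

\subsection{Random motion}
We first bound the volume of the region in which a robot can nearly inherit the value $w_k^j$ of some node in a given set.

\begin{lem}\label{lem1}
Assume {\bf R0--R1}, and let $\delta\in(0,1]$. Let $S_0$ be a non-empty set of nodes and $H$ a set of $m\lfloor N/(8m)\rfloor$ robots, disjoint and $\mc{F}_k$-measurable. Put $\mb{u}=\mb{x}_{k+\tau}^{0*}$ and $V=\min\{1,|S_0|(\delta r)^m\}$. There is a set $W\subseteq B(\mb{u},2r_0)$, determined by the locations of $S_0\cup H$ at time $k+\tau$, with the following properties.

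(a) A robot outside $S_0\cup H$ that lies in $W$ at time $k+\tau$ has a regular triangulation set with $m$ vertices in $H$ and one vertex in $S_0$. The latter has weight at least $1-\delta$.

(b) $\vol W\leq CV$, and $\E[\vol W\mid\mc{F}_k]\geq c\min(1,\nu)^mV$.
\end{lem}
\begin{proof}
Let $\mb{b}_1,\dots,\mb{b}_m$ be the standard basis, and put $\mb{d}=\frac{\delta r}{4m}\sum_l\mb{b}_l$. Given a point $\mb{x}$, consider points
\[
\mb{y}_l\in B(\mb{x}+\tfrac r2\mb{b}_l,\gamma r),\qquad \mb{z}\in B(\mb{x}+\mb{d},\gamma\delta r).
\]
Let $\mb{Y}$ have rows $(\mb{y}_l-\mb{x})/r$. In the simplex $\mb{x},\mb{y}_1,\dots,\mb{y}_m$, the coordinates of $\mb{z}$ on the $\mb{y}_l$ form the vector $\delta\,\frac{\mb{z}-\mb{x}}{\delta r}\mb{Y}^{-1}$. For $\gamma=0$, we have $\mb{Y}=\mb{I}/2$, and these coordinates all equal $\delta/(2m)$. By continuity, there is $\gamma\in(0,1/10]$, depending only on $m$, for which they always lie in $(0,\delta/m)$ and $\mb{Y}\mb{Y}^\top\succeq\mb{I}/8$. The simplex then has diameter less than $r$ and is regular. It contains $\mb{z}$ in its interior, with weight at least $1-\delta$ on $\mb{x}$.

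Split $H$ into $m$ equal groups $H_1,\dots,H_m$. Call a node of $S_0$ \emph{central} if its location $\mb{x}$ at time $k+\tau$ is in $B(\mb{u},r_0)$. Call it \emph{supported} if it is central and, for each $l$, the ball $B(\mb{x}+\frac r2\mb{b}_l,\gamma r)$ contains a robot of $H_l$. Let $W_0$ and $W$ be the unions of the balls $B(\mb{x}+\mb{d},\gamma\delta r)$ over the central and the supported nodes, respectively. All the balls just mentioned lie in $B(\mb{u},2r_0)$. This gives (a) and the upper bound in (b).

Condition on $\mc{F}_k$ and on the locations of $S_0$. By {\bf R0--R1}, a central node is supported with probability at least
\[
\big(1-e^{-cr^m\lfloor N/(8m)\rfloor}\big)^m\geq c\min(1,\nu)^m .
\]
Each point of $W_0$ is in $W$ with at least this probability. It remains to show that $\E[\vol W_0\mid\mc{F}_k]\geq cV$. We only use the beacon $0$, so we take $S_0\subseteq\Omega\cup\{0\}$ here and below. The bound is clear if $S_0=\{0\}$. Otherwise, $S_0$ contains at least $|S_0|/2$ robots. For $\mb{z}\in B(\mb{u},r_0/2)$, the ball $B(\mb{z}-\mb{d},\gamma\delta r)$ lies in $B(\mb{u},r_0)$. Each of these robots falls in it, independently, with probability at least $c(\delta r)^m$. Thus $\mb{z}\in W_0$ with probability at least $cV$, and we integrate over $\mb{z}$.
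\end{proof}

Beacons other than $0$ only add candidates to the minimum in Eq.~\eqref{rec}, so they can only decrease $\mb{w}_k$. Accordingly, in this subsection, including Lemma~\ref{lem1}, a \emph{node} means a member of $\Omega\cup\{0\}$. Let $\bar w_k$ be the $\lceil N/2\rceil$-th smallest entry of $\mb{w}_k$. We now show that this median contracts.

\begin{lem}\label{lem2}
Assume {\bf R0--R1}, and put $\rho=2+\sqrt h$. There is a positive integer $T_0\leq CL/\log(1+h)$ such that, for all $k$,
\[
\PP\big(\bar w_{k+T_0}\leq\rho^{-1/m}\bar w_k\mid\mc{F}_k\big)\geq 1/2 .
\]
\end{lem}
\begin{proof}
Put $n=\lceil L/\log\rho\rceil$ and $\delta=\rho^{-1/m}/n$. Since $n\leq3L$ and $\log\rho\leq CL$, we have
\begin{equation}\label{choice}
\frac{q\delta^m}{\rho}\geq\frac{ch}{1+h},\qquad n\leq\frac{CL}{\log(2+h)} .
\end{equation}
Let $\mc{G}$ be a set of $\lceil N/2\rceil$ robots with $w_k^i\leq\bar w_k$. All choices of sets below are made by label.

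We grow a set $I$ of nodes, starting from $I=\{0\}$, in \emph{trials} held at times $k+\tau,k+2\tau,\dots$. The trials are grouped into \emph{phases}. Let $S$ be the value of $I$ at the start of the current phase. Before each trial, choose $S_0\subseteq S$ with $|S_0|=\lceil|S|/2\rceil$, and choose $H\subseteq\mc{G}\setminus S_0$ of the size required by Lemma~\ref{lem1}. The trial adds to $I$ all robots outside $I\cup H$ that lie in $W$. The phase ends when $|I|\geq\rho|S|$. The whole process stops as soon as $I$ contains at least $N/2$ robots.

Before the process stops, $|S_0|\leq(N+3)/4$. Hence $|\mc{G}\setminus S_0|\geq(N-3)/4\geq N/8$, and $H$ can be chosen. Also, at least $3N/8$ robots are outside $I\cup H$. Since $\rho^n\geq N$, there are at most $n$ phases.

By Lemma~\ref{lem1}(a) and induction on $p$, a robot added in phase $p$ has, from the next time step on,
\[
w^i\leq(p-1)\delta\bar w_k+\delta\bar w_k=p\delta\bar w_k .
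\]
One step after the process stops, the median is therefore at most $n\delta\bar w_k=\rho^{-1/m}\bar w_k$.

We next bound the duration of a phase. Let $Z$ be the number of robots added in one trial, and put $Q=\min(\rho|S|,N)$. Condition on the history up to $\tau$ steps before the trial. Given also the locations of $S_0\cup H$ at the trial, $Z$ is a sum of independent Bernoulli variables with mean at least $cN\vol W$. We use Eq.~\eqref{app1} of the Appendix, then the concavity of $x\mapsto\min(Nx,Q)$ on $[0,CV]$ together with Lemma~\ref{lem1}(b), and obtain
\begin{align*}
\E\min(Z,Q)&\geq c\,\E\min(N\vol W,Q)\\
&\geq c\min(1,\nu)^m\min(NV,Q)\\
&\geq cQ\min(1,\nu)^m\min(1,\nu\delta^m/\rho)\\
&=cQ\min(1,q\delta^m/\rho)\ \geq\ cQh/(1+h).
\end{align*}
The third line uses $NV=\min(N,|S_0|\nu\delta^m)$ and $|S_0|\geq Q/(2\rho)$. The equality is checked separately for $\nu\geq1$ and $\nu<1$.

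Fewer than $Q$ robots are added in a phase before its last trial. So the sum of $\min(Z,Q)$ over the phase is at most $2Q$. Taking expectations, the phase has at most $C(1+1/h)$ trials on average. By Eq.~\eqref{choice}, the expected number of time steps until one step after the process stops is at most
\[
1+C\tau n(1+1/h)\leq CL/\log(1+h).
\]
Markov's inequality completes the proof.
\end{proof}

We can now state our main convergence result. Section~\ref{sec6} shows that its rate cannot be improved in order when $M=1$ and {\bf R2} holds.

\begin{thm}\label{thm3}
Assume {\bf A0--A1} and {\bf R0--R1}. For every $k\geq0$,
\begin{equation}\label{main}
\PP\big(\|\mb{w}_k\|_\infty>e^{-c\Lambda k}\big)\leq Ce^{-ck/T}.
\end{equation}
Consequently, almost surely, for all sufficiently large $k$ and all initial estimates, the selective algorithm satisfies
\[
\max_i\|\mb{e}_k^i\|\leq e^{-c\Lambda k}\max_i\|\mb{e}_0^i\| .
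\]
\end{thm}
\begin{proof}
By enlarging $C$, we may assume that $k$ exceeds a large constant multiple of $T$. Recall from Eq.~\eqref{basic} that $T_0\leq CT$. Put $k'=\lceil k/2\rceil$, and apply Lemma~\ref{lem2} to the first $J=\lfloor k'/T_0\rfloor\geq k/(4T_0)$ intervals of length $T_0$. By the Azuma--Hoeffding inequality, the median contracts in at least $J/4$ of them, except with probability $e^{-J/8}\leq e^{-ck/T}$. The median never increases, and $\log\rho\geq\frac12\log(2+h)$. Outside the exceptional event, we thus have
\[
\bar w_{k'}\leq\rho^{-J/(4m)}\leq e^{-c\Lambda k}.
\]

It remains to pass from the median to all robots. Let $\mc{G}$ be a set of $\lceil N/2\rceil$ robots with $w_{k'}^j\leq\bar w_{k'}$, and fix a robot $i$. Choose disjoint sets $S_0,H\subseteq\mc{G}\setminus\{i\}$, with $|S_0|=\lfloor N/8\rfloor$ and $H$ as in Lemma~\ref{lem1}, and take $\delta=1$. Then $V\geq c\min(1,\nu)$. At each of the times $k'+\tau,k'+2\tau,\dots$, given the history up to $\tau$ steps earlier, robot $i$ lies in $W$ with probability at least
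\[
c\min(1,\nu)^{m+1}=c\min(1,q)\geq cL/T .
\]
When this happens, it has a triangulation set inside $\mc{G}$, and afterwards $w^i\leq\bar w_{k'}$. A union bound over $i$ gives
\[
\PP(\|\mb{w}_k\|_\infty>\bar w_{k'})\leq e^{L(1-ck/T)}\leq e^{1-ck/T},
\]
since $ck/T\geq1$ and $L\geq1$. This proves Eq.~\eqref{main}. The last claim follows from the Borel--Cantelli lemma and Theorem~\ref{thm1}(a).
\end{proof}

\subsection{Discussion}\label{disc}
(i) A slice is a product of consecutive system matrices whose row sums are all below one. For each non-empty $S\subseteq\Omega$, it must contain an update in which a robot of $S$ uses a node outside $S$. If the coordinates are bounded away from zero, infinitely many slices therefore imply Eq.~\eqref{cut}, whatever their lengths.

(ii) A constant self-weight $\alpha\in(0,1)$ can fail under Eq.~\eqref{cut}, by the mechanism of the examples in~\cite{moreau,bhot}. Take one beacon and $m+2$ robots. At each time, put one robot at the centroid of a small simplex formed by $m+1$ nodes, and keep the remaining node out of range. In cycle $n=1,2,\dots$, robot $1$ updates once with a set that contains the beacon, and then $n$ times with the other robots. Next, each other robot in turn updates with all the remaining robots. Eq.~\eqref{cut} holds with $\eta=1/(m+1)$. Start from a common non-zero error. The smallest error norm among robots $2,\dots,m+2$ retains at least a fraction $1-\alpha^n$ of its value in cycle $n$, and $\prod_n(1-\alpha^n)>0$.

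(iii) The exponent $m+1$ has a geometric explanation. At constant $\nu$, reaching $N$ robots takes about $L$ doublings, so each transfer of information may lose only about $\delta=1/L$. Such a transfer requires two nodes to be within distance of order $\delta r$, which takes about $\delta^{-m}$ steps. The total is $L\cdot L^m$.

(iv) The proof of Eq.~\eqref{main} uses only regular triangulation sets, and only conditional bounds on the motion. It therefore also applies, conditionally on $\mc{F}_s$, to Eq.~\eqref{rec} restricted to regular sets and restarted from $\mb{1}$ at any time $s$.

\section{Localization under imperfect measurements}\label{sec5}
We now replace {\bf A1} by the following assumption, which allows biased or adversarial noise.

{\bf A1$'$:} Every displacement and distance is measured with an error of norm at most a known $\sigma\leq r/(192m)$. A bound $D$ on the norms of the initial errors is known.

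\subsection{Certified weights}
The inclusion test is unreliable under noise, so we test the weights instead. As in~\cite{moore}, we discard nearly degenerate configurations.

Take $m+1$ neighbors $j_0,\dots,j_m$ of robot $i$. Let $\mb{U}$ have rows $\mb{x}_k^{j_l*}-\mb{x}_k^{j_0*}$, $1\leq l\leq m$, and put $\boldsymbol\Gamma=\mb{U}\mb{U}^\top$ and $\mb{g}=\mb{U}(\mb{x}_k^{i*}-\mb{x}_k^{j_0*})^\top$. Each entry of $\boldsymbol\Gamma$ and $\mb{g}$ has the form $(d_1^2+d_2^2-d_3^2)/2$, with distances $d_l\leq2r$. The measured distances, one for each pair, thus give a symmetric $\widehat{\boldsymbol\Gamma}$ and a vector $\widehat{\mb{g}}$ with entrywise errors at most $\xi=8\sigma r$. Note that $m\xi\leq r^2/24$.

Let $a_0,\dots,a_m$ be non-negative weights that sum to one, and put $\mb{a}=(a_1,\dots,a_m)^\top$. We call them \emph{certified} if
\[
\widehat{\boldsymbol\Gamma}\succeq\tfrac{r^2}{12}\mb{I}\quad\text{and}\quad\|\widehat{\boldsymbol\Gamma}\mb{a}-\widehat{\mb{g}}\|_\infty\leq2\xi .
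\]
The true coordinates in a regular triangulation set are certified for a suitable choice of $j_0$, because $\boldsymbol\Gamma\mb{a}=\mb{g}$ and $\boldsymbol\Gamma\succeq\frac{r^2}8\mb{I}$. Conversely, certified weights satisfy $\boldsymbol\Gamma\succeq\frac{r^2}{24}\mb{I}$ and $\|\boldsymbol\Gamma\mb{a}-\mb{g}\|_\infty\leq4\xi$. Since $\boldsymbol\Gamma\mb{a}-\mb{g}=\mb{U}(\sum_la_l\mb{x}_k^{j_l*}-\mb{x}_k^{i*})^\top$, they satisfy
\begin{equation}\label{resid}
\Big\|\sum_{l=0}^ma_l\mb{x}_k^{j_l*}-\mb{x}_k^{i*}\Big\|\leq\frac{4\xi\sqrt{24m}}{r}\leq157\sqrt m\,\sigma .
\end{equation}

\subsection{Modified algorithm}
Each node stores a scalar $z_k^j$, with $z_k^j=0$ for beacons and $z_0^j=D$ for robots. With $\zeta=160\sqrt m\,\sigma$, robot $i$ sets
\[
z_{k+1}^i=\zeta+\min\Big\{z_k^i,\ \min\sum_{l=0}^ma_lz_k^{j_l}\Big\},
\]
where the inner minimum is over all choices of neighbors and all certified weights. It adopts the combination of estimates that attains the outer minimum, possibly its own estimate, and adds its measured displacement.

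\begin{thm}\label{thm4}
Under {\bf A0}, {\bf A1$'$} and {\bf R0--R1}, the modified algorithm satisfies, for all $k$,
\[
\E\max_i\|\mb{e}_k^i\|\leq2De^{-ck/T}+C\sigma T .
\]
\end{thm}
\begin{proof}
Eq.~\eqref{resid} and induction give $\|\mb{e}_k^i\|\leq z_k^i$. Let $\mb{w}_t^{(s)}$ be the solution of Eq.~\eqref{rec}, restricted to regular sets, $t$ steps after a restart from $\mb{1}$ at time $s$. It depends only on the true motion. True coordinates in regular sets are certified, so induction on $t$ gives
\begin{equation}\label{comp}
\mb{z}_{s+t}\leq\|\mb{z}_s\|_\infty\mb{w}_t^{(s)}+t\zeta\mb{1}.
\end{equation}
By Section~\ref{disc}(iv) and $\Lambda\geq c/T$, there is a positive integer $T_1\leq CT$ with $\E[\|\mb{w}_{T_1}^{(s)}\|_\infty\mid\mc{F}_s]\leq1/2$ for all $s$.

Define $D_0=D$ and $D_{n+1}=\|\mb{w}_{T_1}^{(nT_1)}\|_\infty D_n+T_1\zeta$. Then $D_n$ is $\mc{F}_{nT_1}$-measurable, so $\E D_n\leq2^{-n}D+2T_1\zeta$. By Eq.~\eqref{comp}, $\|\mb{z}_k\|_\infty\leq D_{\lfloor k/T_1\rfloor}+T_1\zeta$, and the claim follows.
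\end{proof}

\section{How fast can a linear-convex algorithm be?}\label{sec6}
We return to exact measurements, and assume in this section that $0$ is the only beacon. For a robot $i$ and a node $j\neq i$, define
\[
\delta_k^{ij}=\min\{1-a_k^{ij}(\Theta):\ j\in\Theta\in\mc{T}_i(k)\},
\]
with $\delta_k^{ij}=\infty$ if there is no such set. Finite values lie in $(0,1)$.

\begin{lem}\label{lem3}
Assume {\bf R0} and {\bf R2}. Conditionally on $\mc{F}_{k-1}$:

(a) for all $x>0$, the probability that $\delta_k^{ij}\leq x$ is at most $Cx^mq/N$;

(b) the probability that two given nodes belong to a common triangulation set at time $k$ is at most $Cq/N$.

With {\bf R3} in place of {\bf R2}, the same bounds hold conditionally on the locations after time $k$.
\end{lem}
\begin{proof}
For distinct nodes $j,l$ and $x\in(0,1]$, let $\mc{E}$ be the event that $l$ is within distance $2rx$ of $j$, and that $m$ further nodes are within distance $2r$ of $j$. We claim that $\mc{E}$ has conditional probability at most $C(rx)^m\min(1,\nu)^m=Cx^mq/N$.

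At least one of $j,l$ is a robot, so the first requirement has probability at most $C(rx)^m$. This settles the case $\nu\geq1$. For $\nu<1$, take a union bound over the further nodes. The choices of $m$ robots contribute at most $C(rx)^m\nu^m$. If the beacon is one of the further nodes, then $j$ is a robot within distance $2r$ of it. These choices contribute at most $Cr^m(rx)^m\nu^{m-1}$, and $r^m\leq\nu$. The claim follows.

In (a) we may assume $x\leq1$. By Eq.~\eqref{bary}, $\delta_k^{ij}\leq x$ implies $\|\mb{x}_k^{i*}-\mb{x}_k^{j*}\|\leq2rx$. Hence $\mc{E}$ occurs with $l=i$. In (b), $\mc{E}$ occurs with $x=1$: the further nodes are the enclosed robot and the other $m-1$ vertices. We used only conditional independence and the density bound, so the last statement also follows.
\end{proof}

By Theorem~\ref{thm1}(b), it suffices to bound $\mb{w}_k$ from below. We compare it with a decreasing threshold $\theta_t=e^{-\lambda t}$. Let
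\[
A_t=\{j\in\Omega\cup\{0\}:\ w_t^j<\theta_t\}.
\]
This set is $\mc{F}_{t-1}$-measurable, and $A_0=\{0\}$. A \emph{collision} occurs at time $t$ if some triangulation set contains two nodes of $A_t$. Let $t_c$ be the time of the first collision.

\begin{lem}\label{lem4}
Assume {\bf R0} and {\bf R2}. There is a constant $C_*\geq1$ such that, for $\lambda=C_*\Lambda$ and all $t\geq0$,
\begin{equation}\label{few}
\E\big[|A_t|\,1_{\{t\leq t_c\}}\big]\leq N^{1/8}.
\end{equation}
Moreover, if $t\leq t_c$, every robot $i\in A_t$ satisfies
\begin{equation}\label{floor}
w_t^i\geq\theta_t\min_{j\in\Omega,\ t'<t}\delta_{t'}^{j0}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: tracing back to the beacon.} Let $t\leq t_c$, and let $i\in A_t$ be a robot. Since $w_t^i<1$, there is a last time $t'<t$ at which $i$ accepted an update. Its score was $w_t^i<\theta_t<\theta_{t'}$, so some vertex of the accepted set is in $A_{t'}$. There is exactly one such vertex, because $t'<t_c$. If it is a robot, we repeat the argument with this vertex and the time $t'$.

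The times decrease, so the procedure ends at the beacon. It yields a \emph{chain}: times $0\leq t_1<\dots<t_n<t$ and nodes $j_0=0,j_1,\dots,j_n=i$, where $j_l\in\Omega\setminus\{j_{l-1}\}$ for $l\geq1$. Let $1-d_l$ be the weight that $j_l$ put on $j_{l-1}$ at time $t_l$. Let $v_l$ be the score of that update, and put $v_0=0$. Then $d_l\geq\delta_{t_l}^{j_lj_{l-1}}$, and
\begin{equation}\label{chain}
v_l\geq(1-d_l)v_{l-1}+d_l\theta_{t_l},\qquad v_{l-1}<\theta_{t_l}.
\end{equation}
In particular, $d_1\theta_{t_1}\leq v_1\leq\dots\leq v_n=w_t^i<\theta_t$. This proves Eq.~\eqref{floor}.

\emph{Step 2: a linear constraint on the chain.} Fix $l$. Since $\theta_{t_p}\geq\theta_{t_l}$ for $p\leq l$, iterating Eq.~\eqref{chain} gives
\[
\theta_t>v_l\geq\theta_{t_l}\Big(1-\prod_{p\leq l}(1-d_p)\Big)\geq\theta_{t_l}\big(1-e^{-\sum_{p\leq l}d_p}\big).
\]
Put $s_l=\lambda(t-t_l)$ and $f(s)=-\log(1-e^{-s})$. We have shown that $\sum_{p\leq l}d_p\leq f(s_l)$. Both the sequence $s_l$ and the function $f$ are decreasing, so
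\[
\sum_{l:\ s_l\geq s}d_l\leq f(s)\qquad\text{for all }s>0 .
\]
Let $\omega(s)=s^{1/(2m)}e^{s/2}$. Multiplying by $\omega'(s)$ and integrating, we obtain
\begin{equation}\label{budget}
\sum_{l=1}^n\omega(s_l)\,\delta_{t_l}^{j_lj_{l-1}}\leq C_\omega:=\int_0^\infty f(s)\omega'(s)\,ds .
\end{equation}
The integral is finite, because $f(s)\sim\log(1/s)$ at zero and $f(s)\sim e^{-s}$ at infinity.

\emph{Step 3: counting chains.} Put $b=L/(16C_\omega)$. Distinct nodes of $A_t$ have distinct chains, where the beacon has the empty chain. By Eq.~\eqref{budget},
\[
|A_t|1_{\{t\leq t_c\}}\leq e^{bC_\omega}\sum\prod_{l=1}^n\exp\big(-b\,\omega(s_l)\,\delta_{t_l}^{j_lj_{l-1}}\big),
\]
where the sum is over all $n\geq0$ and all choices of times and nodes as in Step~1. For $y>0$, Lemma~\ref{lem3}(a) gives
\[
\E\big[e^{-y\delta_k^{ij}}\mid\mc{F}_{k-1}\big]\leq\frac{Cq}N\int_0^\infty ye^{-yx}x^m\,dx\leq\frac{Cq}{Ny^m}.
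\]
The times in a chain are distinct, so we can apply this bound to the factors one at a time, starting from the last. There are at most $N$ choices for each $j_l$. Summing over the subsets of times gives
\[
\E\big[|A_t|1_{\{t\leq t_c\}}\big]\leq N^{1/16}\prod_{p=1}^t\Big(1+\frac{Ch}{\omega(\lambda p)^m}\Big).
\]
We have $\omega(s)^{-m}\leq s^{-1/2}e^{-s/2}$, and the right side is decreasing. By Eq.~\eqref{app2} of the Appendix, the logarithm of the product is at most
\[
\frac1\lambda\int_0^\infty\log\big(1+Chs^{-1/2}e^{-s/2}\big)\,ds\leq\frac{CL\Lambda}{\lambda}.
\]
Here $C$ does not depend on $\lambda$. For $C_*$ large enough, the bound is at most $L/16$, which proves Eq.~\eqref{few}.
\end{proof}

The next theorem matches Theorem~\ref{thm3}.

\begin{thm}\label{thm5}
Assume {\bf A0--A1}, {\bf R0}, {\bf R2} and $M=1$. Almost surely,
\begin{equation}\label{conv}
\limsup_{k\to\infty}\frac1k\log\frac1{\min_{i\in\Omega}w_k^i}\leq C\Lambda .
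\end{equation}
Hence, if the robots have a common non-zero initial error, no linear-convex algorithm makes the error of any robot decay at an exponential rate above $C\Lambda$.
\end{thm}
\begin{proof}
Put $\mu_k=\min_{i\in\Omega}w_k^i$ and $X_k=\max_i\log^+(1/\delta_k^{i0})$, where $\log^+x=\log\max(1,x)$. In every triangulation set at time $k$, the robots carry a total weight of at least $e^{-X_k}$. Therefore
\begin{equation}\label{crude}
\mu_{k+1}\geq e^{-X_k}\mu_k .
\end{equation}
Lemma~\ref{lem3}(a) gives $\PP(X_k>x\mid\mc{F}_{k-1})\leq Cqe^{-x}$ for $x\geq0$. So the second moments of the $X_k$ are bounded uniformly in $k$. Since $\int_0^\infty\min(1,ye^{-x})\,dx\leq2\log(1+y)$, we also have
\begin{equation}\label{meanX}
\E[X_k\mid\mc{F}_{k-1}]\leq C\log(1+q)\leq CL .
\end{equation}
If $q>N^{1/8}$, then $\log(1+h)\geq cL$, and so $\Lambda\geq cL$. In this case, Eq.~\eqref{conv} follows from Eqs.~\eqref{crude}--\eqref{meanX} and the strong law for martingale differences with bounded variances.

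Now let $q\leq N^{1/8}$. Take $\lambda$ from Lemma~\ref{lem4}, and put $K=\lceil L/\lambda\rceil$. We have $\log(1+q)\leq L^m\log(1+h)$ and $q\leq(1+q)\log(1+q)$, so
\begin{equation}\label{Kq}
K\log(1+q)\leq CL^{m+2},\qquad Kq\leq CL^{m+2}N^{1/8}.
\end{equation}

We first show that a collision before time $K$ is unlikely. Let $Z$ be the number of nodes in the union of the sets $A_t$ with $t\leq\min(t_c,K)$. A robot in $A_{t+1}\setminus A_t$ has, at time $t$, a triangulation set that meets $A_t$. Lemma~\ref{lem3}(a) with $x=1$ thus gives $\E[|A_{t+1}\setminus A_t|\mid\mc{F}_{t-1}]\leq Cq|A_t|$. As $\{t\leq t_c\}\in\mc{F}_{t-1}$, Eq.~\eqref{few} yields $\E Z\leq1+CKqN^{1/8}$.

By Lemma~\ref{lem3}(b), when $|A_t|\leq N^{1/3}$, a collision at time $t$ has conditional probability at most $CqN^{-1/3}$. Using Markov's inequality and Eq.~\eqref{Kq}, we get
\begin{align}
\PP(t_c<K)&\leq\PP(Z>N^{1/3})+CKqN^{-1/3}\nonumber\\
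&\leq CL^{m+2}N^{-1/12}.\label{coll}
\end{align}

Next, put $X^*=\max_{t<K}X_t$. A union bound gives $\E X^*\leq2\log(1+CKq)\leq CL$. By Eq.~\eqref{floor} and the definition of $A_t$, we have $\mu_t\geq e^{-\lambda K-X^*}$ at $t=\min(t_c,K)$. We apply Eq.~\eqref{crude} to the remaining steps, and bound the step at time $t_c$ by $X^*$. This gives
\[
Y:=\log\frac1{\mu_K}\leq\lambda K+2X^*+\sum_{t<K}X_t1_{\{t_c<t\}}.
\]
The event $\{t_c<t\}$ is in $\mc{F}_{t-1}$. By Eqs.~\eqref{meanX}--\eqref{coll}, the last sum has mean at most $CL^{2m+4}N^{-1/12}\leq C$. Since $\lambda K\geq L$, we conclude that $\E Y\leq C\lambda K$.

Finally, let $Y_n$ be the same quantity for Eq.~\eqref{rec} restarted from $\mb{1}$ at time $nK$. All the estimates above hold conditionally on $\mc{F}_{nK-1}$, so $\E[Y_n\mid\mc{F}_{nK-1}]\leq C\lambda K$. By Eq.~\eqref{crude}, the $Y_n$ have uniformly bounded second moments. Order preservation and homogeneity give $\mu_{(n+1)K}\geq e^{-Y_n}\mu_{nK}$. The strong law for martingale differences now gives Eq.~\eqref{conv} along the multiples of $K$. It holds along all times because $\mu_k$ is monotone. The last claim follows from Theorem~\ref{thm1}(b).
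\end{proof}

We close this section by showing that memoryless weights are much slower in sparse networks.

\begin{thm}\label{thm6}
Assume {\bf A0--A1}, {\bf R0}, {\bf R3} and $M=1$. For every memoryless algorithm, every robot $i$, and all $0\leq s\leq k$,
\begin{equation}\label{memless}
\E\log\frac1{(\mb{P}_{k-1}\cdots\mb{P}_s\mb{1})_i}\leq\frac{Cq\,(k-s)}N .
\end{equation}
In particular, such an algorithm needs at least $cN/q$ steps to halve a common initial error at robot $i$ with probability $1/2$.
\end{thm}
\begin{proof}
Let $\boldsymbol\pi_t$ be row $i$ of $\mb{P}_{k-1}\cdots\mb{P}_t$, and let $|\boldsymbol\pi_t|$ be its sum, so that $|\boldsymbol\pi_k|=1$. We have $|\boldsymbol\pi_t|=\boldsymbol\pi_{t+1}\mb{P}_t\mb{1}$ and $(\mb{P}_t\mb{1})_j\geq\min(1,\delta_t^{j0})>0$. Jensen's inequality gives
\[
\log\frac{|\boldsymbol\pi_{t+1}|}{|\boldsymbol\pi_t|}\leq\sum_{j\in\Omega}\frac{\pi_{t+1}^j}{|\boldsymbol\pi_{t+1}|}\log^+\frac1{\delta_t^{j0}} .
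\]
Since the algorithm is memoryless, $\boldsymbol\pi_{t+1}$ is determined by the locations after time $t$. Given these, Lemma~\ref{lem3}(a) shows that each $\log^+(1/\delta_t^{j0})$ has mean at most $Cq/N$. Summing over $s\leq t<k$ proves Eq.~\eqref{memless}. The last claim follows from Eq.~\eqref{err} and Markov's inequality.
\end{proof}

\section{Remarks}\label{sec7}
\subsection{Size of the improvement}
Consider one beacon and motion that satisfies {\bf R0--R3}, with $\nu\leq L^m$. The halving time falls from at least $cN/q$ for memoryless weights to at most $CL^{m+1}/q$ for the selective algorithm. In the plane, this is a gain of order at least $N/\log^3N$.

The same gap appears under noise. Suppose that the distances and the initial estimates are exact, and that every measured displacement has the same bias, of norm $\sigma$. A memoryless algorithm then has $\|\mb{e}_k^i\|=\sigma\sum_{s=1}^k(\mb{P}_{k-1}\cdots\mb{P}_s\mb{1})_i$. Eq.~\eqref{memless} and Jensen's inequality give $\liminf_k\E\|\mb{e}_k^i\|\geq c\sigma N/q$. The corresponding upper bound in Theorem~\ref{thm4} is $C\sigma L^{m+1}/q$. These are scaling laws, and we have not optimized their constants.

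\subsection{Computational cost}
The selective algorithm adds one scalar to each message and one inner product to each successful inclusion test. It needs no knowledge of $N$ or of the motion model. The modified algorithm solves a linear program in $m$ variables for each candidate set and base vertex.

\subsection{Limitations and future work}
Our optimality statements concern the class in Definition~\ref{def1}, in which estimates are exchanged once per time step. Schemes that store past distances, as in~\cite{virtual}, or that use trilateration or negative weights, are outside this class and may be faster. Theorems~\ref{thm5} and~\ref{thm6} are proved for one beacon and bounded densities. Our constants depend on the mixing time $\tau$, so the optimal rate for robots that diffuse slowly in a growing region remains open.

\section{Conclusions}\label{sec8}
With exact measurements, one scalar per robot is enough to obtain the best worst-case error among linear-convex localization algorithms, for every motion. For independent, rapidly mixing robots with bounded transition densities and one beacon, we determined the resulting exponential rate up to constant factors. At constant mean degree, it is of order $(\log N)^{-(m+1)}$. Under small bounded noise in the same regime, a modified algorithm amplifies the noise by at most a factor of order $(\log N)^{m+1}$ in expectation.

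\appendices
\section{Two elementary estimates}
Let $Z$ be a sum of independent Bernoulli variables, and let $Q\geq1$. Then
\begin{equation}\label{app1}
\E\min(Z,Q)\geq\tfrac14\min(\E Z,Q).
\end{equation}
Indeed, $\min(Z,Q)\geq Q(1-e^{-Z/Q})$, and independence gives $\E e^{-Z/Q}\leq\exp(-(1-e^{-1/Q})\E Z)$. Now apply the inequality $1-e^{-x}\geq\frac12\min(x,1)$ twice.

For each $C_1\geq1$, there is $C_2$ such that, for all $h>0$,
\begin{multline}\label{app2}
\int_0^\infty\log\big(1+C_1hs^{-1/2}e^{-s/2}\big)\,ds\\
\leq C_2\log(1+h)\log(2+h).
\end{multline}
For $h\leq1$, the integral is at most $C_1\sqrt{2\pi}\,h$, which suffices. For $h>1$, split it at $s_0=2\log(2+h)$. The part beyond $s_0$ is at most $2C_1he^{-s_0/2}\leq2C_1$. Below $s_0$, the integrand is at most $\log(1+C_1h)+s^{-1/2}$, so that part is at most $s_0\log(1+C_1h)+2\sqrt{s_0}$.

\end{document}
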